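# Linear Fixed-Step Equilibrium Seeking in Strongly Monotone Multi-cluster Games over Unknown Networks: Θ(κ log log κ) Rounds with One Gradient per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full information, a strongly monotone Lipschitz game with condition number $\kappa$ is solved in $O(\kappa)$ iterations per digit of accuracy. We ask whether linear fixed-step algorithms keep this speed in multi-cluster games under partial-decision information, without shared constraints. The algorithms may have any finite memory and message length and may be tuned to $\kappa$. They must have bounded gain and converge from every reachable state, uniformly in the dimension. Their coefficients may not depend on the actual edge weights or on which followers are present. With one gradient evaluation per agent and iteration, the optimal number of communication rounds per digit is $\Theta(\kappa\log\log\kappa)$, with constants depending on the network family and the gain bound. The upper bound uses moving anchors on all dyadic time scales. The lower bound uses side payments that cancel inside a cluster. With two gradient evaluations per iteration, $O(\kappa\log\log\log\kappa)$ rounds suffice.

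## I. INTRODUCTION

Multi-cluster games describe networks in which agents cooperate inside groups while the groups compete, as the subnets of an energy system do [1], [2]. Under partial-decision information, each agent evaluates its private gradient at its own estimate of the joint decision. Only the sum of these gradients is monotone, so disagreement among the estimates can destroy monotonicity.

Chen and Yi [1] treat this difficulty with a forward-backward-forward (FBF) iteration, a virtual center in each cluster, and a large communication strength. For an $\eta$-strongly monotone, $L$-Lipschitz game, their conditions allow steps of order $\eta/L^2$, and no rate is given. Gradient tracking removes the center and converges linearly with small steps [3]–[5]. For single-agent clusters, Tatarenko and Nedić [6] obtain $O(\kappa^2)$ rounds per digit, where $\kappa=L/\eta$. The standard remedy of averaging $O(\log\kappa)$ times per gradient costs $O(\kappa\log\kappa)$ rounds.

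In contrast, $O(\kappa)$ rounds suffice when every private operator is itself strongly monotone [7]. They also suffice when the network is known well enough to relay data exactly. This leaves the question of how fast a linear fixed-step algorithm can be in a game on an unknown network. Our contributions are the following.

1. We give a center-free algorithm that needs $O(\kappa)$ iterations per digit, each with one gradient evaluation and $O(\log\log\kappa)$ rounds. Nonsmooth local terms held by the leaders are allowed.
2. We prove that every linear fixed-step algorithm with bounded gain and one evaluation per iteration, in the sense of Section II-B, needs $\Omega(\kappa\log\log\kappa)$ rounds per digit. Two clusters of at most two agents suffice for this.
3. With two evaluations per iteration, the budget of an FBF step, we obtain $O(\kappa\log\log\log\kappa)$ rounds per digit. The second evaluation therefore changes the order of complexity, which it does not do under full information.

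Several ingredients come from earlier work. Our update combines the forward-reflected step [8] with a multiscale version of the moving anchor in [9]. Its design follows Bode's constant-phase principle [10], and its analysis uses multipliers of Zames–Falb type [11]. The lower bound starts from the conformal solution of the gain-margin problem [12], applied to optimization in [13]. Constructing bad trajectories by interpolation is in the spirit of [14]. Related classes of linear algorithms appear in [15], [16].

Section II formulates the problem. Section III presents the algorithms and Section IV analyzes them. Section V gives the lower bound and Section VI concludes. Proofs are in the Appendix.

**Notations.** A sequence $x[k]$ is identified with the series $\sum_kx[k]s^k$. Thus $s$ is the unit delay and $\Delta=1-s$. We write $|\cdot|$ for the Euclidean or Hilbert norm, and $\operatorname{mean}_r$ for the average over the circle $|s|=r$. Positive constants $c,C$ may change from line to line. They depend only on the network family and, in the lower bound, on the gain bound $\Lambda$.

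## II. GAME FORMULATION

### A. Multi-cluster Games with Partial-decision Information

Cluster $j\in\{1,\dots,m\}$ has an agent set $\mathcal N^j$, consisting of a leader and possibly some followers. It chooses $x^j\in\mathbb R^{q_j}$ to minimize
$$\sum_{a\in\mathcal N^j}f_a(x^j,x^{-j})+h^j(x^j).$$
Only agent $a$ knows $f_a$, and the leader knows $h^j$. Put $F_a=\nabla_{x^j}f_a$ for $a\in\mathcal N^j$, $F=\mathrm{col}\big(\sum_{a\in\mathcal N^j}F_a\big)_j$, and $h(x)=\sum_jh^j(x^j)$.

**Assumption 1.** Each $f_a$ is convex and differentiable in the decision of its own cluster, and $F_a$ is globally $L$-Lipschitz. Each $h^j$ is proper, closed and convex.

**Assumption 2.** $F$ is $\eta$-strongly monotone, and $\kappa=L/\eta\ge1$.

The Nash equilibrium $x^*$ is the unique zero of the maximally monotone operator $\mathcal A=F+\partial h$. We normalize $L=1$ unless stated otherwise.

Fix $\bar n\ge4$ and an interval $I=[w_-,w_+]$ with $0<w_-<w_+\le1/\bar n$. These data define the network family.

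**Assumption 3.** There are at most $\bar n$ agents. Each cluster has a connected undirected inner graph, and the leaders are joined by a connected undirected graph. All edge weights $w_{ab}$ lie in $I$.

### B. Linear Fixed-step Algorithms

**Definition 1.** In a *linear fixed-step algorithm*, each agent stores finitely many vectors from each $\mathbb R^{q_j}$. When $h=0$, every iteration executes the same finite list of operations of three kinds.

- An agent forms linear combinations, with scalar coefficients, of its vectors from one block.
- In a *communication round*, each agent $a$ obtains $w_{ab}\xi$ for any agents $b$ and any vectors $\xi$ stored by $a$ or $b$. Here $w_{ab}=0$ if $b$ is absent or is not a neighbor.
- In a *gradient evaluation*, each agent $a$ evaluates $F_a$ at a stored estimate $y_a$ of the joint decision.

The coefficients and the memory size may depend on the agent's label and on $\kappa,\bar n,I$. They may not depend on the actual network, the dimensions or the payoffs. We denote the number of rounds per iteration by $\ell\ge1$.

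Consensus-based gradient play, gradient tracking, and their momentum variants have this form once their parameters are fixed for the family.

A state is *reachable* if it arises from the zero state after finitely many iterations in which arbitrary vectors replace the gradients. Such states occur, for example, when the payoffs have just changed.

**Definition 2.** The algorithm has *time constant* $T$ if there is $C_0$, possibly depending on $\kappa$, such that
$$\max_a|y_a[k]-x^*|\le C_0R_0e^{-k/T},\qquad k\ge1,\tag{1}$$
for all games and networks satisfying Assumptions 1–3, in all dimensions, and from all reachable states. Here $R_0$ is the norm of the initial state plus $|x^*|+\max_a|F_a(x^*)|$.

The number of rounds per digit is then of order $\ell T$.

Suppose that $h=0$ and that there is one evaluation $g_b[k]=F_b(y_b[k])$ per iteration. From the zero state,
$$y_a^j=-\sum_{b\in\mathcal N^j}H_{ab}(s)\,g_b,\qquad H_{ab}[0]=0.\tag{2}$$
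Each coefficient $H_{ab}[t]$ is a polynomial of degree at most $\ell t$ in the weights. The algorithm has *gain at most* $\Lambda\ge1$ if $|H_{ab}[t]|\le\Lambda^{\ell t}$ throughout the family. This permits exponential growth with the number of rounds.

## III. DISTRIBUTED ALGORITHM

Let $W$ be the identity minus the weighted Laplacian of the whole network. Define $W^j$ in the same way for the inner graph of cluster $j$. These matrices are symmetric, stochastic and irreducible. By the Perron–Frobenius theorem and compactness, there is $\lambda\in(0,1)$, depending only on the family, such that deleting a leader's row and column from any of them leaves a matrix of norm at most $\lambda$.

Agent $a$ stores $y_a$, its last gradient $g_a$, and a remainder $\pi_a$. Leader $j$ also stores $x^j$, the last two values of a gradient sum $v^j$, and vectors $p_1^j,\dots,p_J^j$. We use two kinds of round.

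- *Spreading:* $y_a\leftarrow\sum_bW_{ab}y_b$, except that leader $j$ keeps its estimate of block $j$ equal to $x^j$.
- *Collecting:* $\pi_a\leftarrow\sum_bW^j_{ab}\pi_b$ inside each cluster. The leader then adds its remainder to $v^j$ and resets that remainder to zero.

Choose $\alpha\in(0,1/2]$ and an integer $\nu\ge1$, and set
$$J=\Big\lceil\log_2\frac1{\alpha\eta}\Big\rceil,\qquad\omega_i=2^{-i},\qquad\beta=1+\frac1J\sum_{i=1}^J\omega_i.$$

**Algorithm 1.** Iteration $k$ has four steps.

1. Leader $j$ puts $\bar v^j[k]=2v^j[k-1]-v^j[k-2]$ and computes
$$x^j[k]=\mathrm{Prox}_{\frac\alpha\beta h^j}\Big(x^j[k-1]-\frac\alpha\beta\bar v^j[k]-\frac1{\beta J}\sum_{i=1}^J\omega_i(1-\omega_i)p^j_i[k-1]\Big),$$
$$p_i^j[k]=(1-\omega_i)p_i^j[k-1]+x^j[k]-x^j[k-1].$$
It sets its estimate of block $j$ to $x^j[k]$.
2. The agents perform $\nu$ spreading rounds and obtain $y[k]$.
3. Each agent evaluates $g_a[k]=F_a(y_a[k])$. A follower adds $g_a[k]-g_a[k-1]$ to $\pi_a$, and a leader adds it to $v^j$.
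4. The agents perform $\nu$ collecting rounds and obtain $\pi[k]$ and $v[k]$.

Every reachable state satisfies
$$v^j+\sum_{a\in\mathcal N^j}\pi_a=\sum_{a\in\mathcal N^j}g_a.\tag{3}$$

**Algorithm 2.** Choose an integer $\mu\ge1$ and modify Algorithm 1 as follows. After iteration $k$, the agents copy $(x,y,g,\pi,v)[k]$. On the copy they perform $\mu$ spreading rounds, Step 3, and $\mu$ collecting rounds, advancing by one round per iteration. Call the resulting gradient sum $v'[k]$. Step 1 now uses
$$\bar v[k]=2v[k-1]-v[k-2]+(v'-v)[k-2\mu-1].$$

*Remark 1.* The copies occupy a shift register, and their messages travel with those of the main iteration. Both algorithms therefore satisfy Definition 1 with $\ell=2\nu$. Algorithm 2 makes two evaluations per iteration, and its messages are $O(\mu)$ times longer.

## IV. ALGORITHM DEVELOPMENT AND CONVERGENCE ANALYSIS

### A. Algorithm Development

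Communication errors are proportional to the recent movement of $x$, so we need a method that tolerates errors of this relative type. The point $x-p_i$ is a moving average of $x$ over about $2^i$ iterations, and Step 1 pulls $x$ towards all these anchors. The resulting filter is
$$\Phi(s)=(1-s)\Big(1+\frac1J\sum_{i=1}^J\frac{\omega_i}{1-(1-\omega_i)s}\Big).$$
The anchors supply a phase margin of order $1/J$ on every time scale. The bracket equals $2$ at $s=1$, so they slow the method only by a constant factor.

For sequences vanishing at $k\le0$, put
$$r=\sqrt{1+\alpha\eta/5},\qquad\|x\|^2=\sum_{k\ge1}r^{2k}|x[k]|^2,$$
and let $\|x\|_K$ be the same norm restricted to $k\le K$. Consider the forced recursion
$$\Phi\tilde x+\alpha\xi=b,\qquad\xi[k]\in\mathcal A(x^*+\tilde x[k]).\tag{4}$$
It has a unique causal solution, because each step is a resolvent of $\mathcal A$.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $b=\Delta b_1+b_2$. For every $K\le\infty$,
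$$\max\{\|\Delta\tilde x\|_K,\ (r-1)\|\tilde x\|_K\}\le2\|b_1\|_K+CJ\|b_2\|_K.$$

*Proof:* See the Appendix. ∎

### B. Convergence Analysis

**Theorem 1.** Let Assumptions 1–3 hold. There is $c>0$ such that, if $\alpha(1+\lambda^\nu J)\le c$, then Algorithm 1 satisfies, from every reachable state,
$$|x[k]-x^*|+\max_a|y_a[k]-x^*|\le\frac{CJ}{\alpha\eta}R_0\,e^{-\alpha\eta k/11}.$$
In particular, $\alpha=c/2$ and the least $\nu\ge1$ with $\lambda^\nu J\le1$ give $T=O(\kappa)$ and $\ell=O(\log\log\kappa)$.

*Proof:* See the Appendix. ∎

**Theorem 2.** Let Assumptions 1–3 hold and let $\kappa$ be large. Take $\alpha$ to be a sufficiently small constant. Let $\mu$ and then $\nu$ be the least positive integers with $\lambda^\mu J\le1$ and $\lambda^\nu\mu\le1$. Then Algorithm 2 has $T=O(\kappa)$ and $\ell=O(\log\log\log\kappa)$.

*Proof:* See the Appendix. ∎

*Remark 2.* The proofs use only (3) and the contraction factor $\lambda$. Both theorems therefore remain true if the edges and weights change in every round, subject to Assumption 3.

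## V. LOWER BOUND

Fix an algorithm with one evaluation per iteration, gain at most $\Lambda$, and time constant $T$. We rescale the payoffs so that $L=3$ and $\eta=3/\kappa\le1/4$.

Consider two leaders $1,2$ and their followers $1',2'$ on the path $1'-1-2-2'$. Fix the middle weight in $I$. The outer weights are $w=(w_1,w_2)\in(I\cup\{0\})^2$, where weight zero means that the follower is absent.

In every game below, the payoff of leader $j$ contains the term $\eta|x^j|^2/2$. We absorb these terms into the algorithm and call the remaining gradients *inputs*. The kernels (2) become
$$\Gamma_{ab}=H_{ab}-\frac{\eta H_{aj}H_{jb}}{1+\eta H_{jj}},\qquad b\in\mathcal N^j.$$
The coefficient $\Gamma_{ab}[t]$ is a polynomial in $w$ of degree at most $\ell t$. For $a\ne b$, it vanishes if $a$ or $b$ is a follower whose weight is zero. The gain bound gives $|H_{ab}|\le1/3$, and hence
$$|\Gamma_{ab}(s)|\le\tfrac12,\qquad\text{for }|s|\le r_0:=\tfrac14\Lambda^{-\ell}.\tag{5}$$

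Put $D=\lfloor12\eta T\rfloor+2$. The first lemma says that a fast algorithm must react to a gradient within $D$ iterations.

**Lemma 2.** Let $a,b$ be present agents in different clusters. On $|s|<e^{1/T}$, the kernels are analytic and
$$G:=\Gamma_{ab}\Gamma_{ba}=\frac{4B}{(1-B)^2},$$
where $B$ is analytic, $|B|<1$, $B(0)=0$, and $1-2\eta\le B(1)\le e^{-1/T}$. Moreover, $\eta T\ge1/4$ and
$$\max_{t\le D}|\Gamma_{ab}[t]|\ge\gamma:=(r_0/4)^D/D.$$

*Proof:* See the Appendix. ∎

Such an early reaction cannot be accurate for all weights, even after compensating for delays.

**Lemma 3.** There is $w\in I^2$ with the following property. Let $(P,Q)$ be any of
$$(\Gamma_{12},\Gamma_{1'2}),\quad(\Gamma_{12},\Gamma_{12'}),\quad(\Gamma_{21},\Gamma_{2'1}),\quad(\Gamma_{21},\Gamma_{21'}).$$
For every $n\in\mathbb Z\cup\{\infty\}$, with $s^\infty:=0$, the function $f=s^{\max(-n,0)}(P-s^nQ)$ satisfies
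$$\operatorname{mean}_{r_0}\log|f|\ge-C\ell D.$$

*Proof:* See the Appendix. ∎

Side payments turn this inaccuracy into a destabilizing force. The algorithm must therefore keep a margin at every frequency.

**Lemma 4.** Take $w$ from Lemma 3, and let $B$ belong to the two leaders. With $\varepsilon=e^{-C\ell D}$,
$$1-\operatorname{Re}B\Big(\frac1{1+\mathrm i\theta}\Big)\ge\frac{\varepsilon\theta}2,\qquad0<\theta\le1.$$

*Proof:* See the Appendix. ∎

Integrating this margin over all frequencies gives the lower bound.

**Theorem 3.** There are $c,\kappa_0>0$, depending only on $I$ and $\Lambda$, such that the following holds for $\kappa\ge\kappa_0$. Every linear fixed-step algorithm with one gradient evaluation and $\ell$ rounds per iteration, gain at most $\Lambda$, and time constant $T$ satisfies
$$T\ge\kappa/12,\qquad\ell T\ge c\,\kappa\log\log\kappa.$$

*Proof:* See the Appendix. ∎

**Corollary 1.** Fix the network family and a sufficiently large $\Lambda$. Among the algorithms of Theorem 3:

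1. The optimal value of $\ell T$ is $\Theta(\kappa\log\log\kappa)$, and this remains true under the restriction $\ell=1$.
2. To reach $T=O(\kappa)$, order $\log\log\kappa$ rounds per iteration are necessary and sufficient.

*Proof:* See the Appendix. ∎

## VI. CONCLUSION

For strongly monotone multi-cluster games on an unknown network, bounded-gain linear fixed-step algorithms with one gradient per iteration lose exactly a factor of order $\log\log\kappa$ against the full-information rate. A second evaluation reduces this loss. We have not proved a lower bound for algorithms with several evaluations, such as FBF, and our upper bounds do not cover shared constraints.

## APPENDIX: PROOFS

### Proof of Lemma 1

By causality we may set $b_1,b_2$ to zero after time $K$. It therefore suffices to treat $K=\infty$ with $\|b_1\|,\|b_2\|<\infty$.

*Step 1: a frequency bound.* Let $|s|=r$ and $d=1-s$. Then $\operatorname{Re}d=|d|^2/2-\alpha\eta/10$. We also have
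$$\alpha\eta/2<\omega_J\le\alpha\eta,\qquad\alpha\eta/11\le\log r\le r-1\le\alpha\eta/10.$$
For each $\omega=\omega_i$, it follows that $\omega/2\le|1-(1-\omega)s|\le\omega+|d|$. Hence
$$\operatorname{Re}\frac{\omega d}{\omega+(1-\omega)d}=\frac{\omega\big((1-\frac\omega2)|d|^2-\frac{\omega\alpha\eta}{10}\big)}{|\omega+(1-\omega)d|^2}\ge\frac{\omega|d|^2}{2(\omega+|d|)^2}-\frac{2\alpha\eta}5.$$
Consequently,
$$S:=\operatorname{Re}\Phi+\alpha\eta\ge\frac{\alpha\eta}2+\frac{|d|^2}2+\frac1J\sum_i\frac{\omega_i|d|^2}{2(\omega_i+|d|)^2}.$$
If $|d|\ge\omega_J$, some $\omega_i$ lies in $[|d|/6,|d|]$, because $|d|\le3$. Otherwise $|d|\le\alpha\eta$. In both cases,
$$S\ge\max\Big\{\frac{\alpha\eta}2,\ \frac{|d|^2}2,\ \frac{|d|}{48J}\Big\}.\tag{6}$$

*Step 2: finiteness.* Take the weighted inner product of (4) with a finite truncation of $\tilde x$. Strong monotonicity, causality, Parseval's identity and (6) bound the norm of that truncation by $2\|b\|/(\alpha\eta)$. Thus $\tilde x$ has finite norm. So does $\xi$, since $\Phi$ is analytic on $|s|\le r$. As $|d|\ge r-1$, we also obtain $(r-1)\|\tilde x\|\le\|\Delta\tilde x\|$.

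*Step 3: the case $b_1=0$.* The inclusion in (4) also holds for $k\le0$, because $0\in\mathcal A(x^*)$. Apply strong monotonicity to the times $k$ and $k-t$, and sum with weights $r^{2k}$. Parseval's identity gives
$$\operatorname{mean}_r|1-s^t|^2S|\tilde x|^2\le\operatorname{mean}_r|1-s^t|^2|b_2||\tilde x|.$$
By summation, the same inequality holds with $|1-s^t|^2$ replaced by
$$M(s)=\sum_{i=0}^J2^{-i}\big|1-s^{2^i}\big|^2.$$

We claim that $c|d|\le M\le C|d|$. For $t\le2^J$ we have $r^t\le2$, so $|1-s^t|\le\min\{3,2t|d|\}$. Summing two geometric series gives the upper bound.

For the lower bound, the term $i=0$ suffices if $|d|>1$. Otherwise take the largest power of two $t\le2^J$ with $t|d|\le1$. Since $|d|\ge2^{-J}/11$, we have $t|d|\ge1/11$. The binomial formula gives
$$|1-(1-d)^t|\ge t|d|-\big(e^{t|d|}-1-t|d|\big)\ge t|d|/4.$$
Thus $M\ge|d|/176$, which proves the claim.

Now (6) and the Cauchy–Schwarz inequality give $\|\Delta\tilde x\|^2\le CJ\|b_2\|\|\Delta\tilde x\|$.

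*Step 4: the general case.* Let $\tilde x'$ solve (4) with forcing $b_2$. Subtract the two recursions and use strong monotonicity:
$$\operatorname{mean}_rS|\tilde x-\tilde x'|^2\le\operatorname{mean}_r|d||b_1||\tilde x-\tilde x'|.$$
Since $S\ge|d|^2/2$, we get $\|\Delta(\tilde x-\tilde x')\|\le2\|b_1\|$. Step 3 bounds $\|\Delta\tilde x'\|$. ∎

### Proof of Theorem 1

For $k\ge1$ define
$$\tilde x=x-x^*,\quad\tilde v=v-F(x^*),\quad e=v-F(x),\quad\epsilon=\mathrm{col}(y_a-x)_a,$$
and extend these sequences by zero. The optimality condition of Step 1 is (4) with
$$b=\alpha\Delta^2\tilde v-\alpha e+\iota.\tag{7}$$
The term $\iota$ collects the initial values and satisfies
$$|\iota[k]|\le CR_0\Big(\mathbf 1_{k\le2}+\frac1J\sum_i\omega_i(1-\omega_i)^{k-1}\Big).$$
Since $1-(1-\omega_i)r\ge\omega_i/2$, we have $\|\iota\|\le CR_0$.

A spreading round multiplies each block of $\epsilon$ by one of the submatrices defining $\lambda$. A collecting round does the same to $\pi$. Hence
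$$|\epsilon[k]|\le\lambda^\nu\big(|\epsilon[k-1]|+C|\Delta\tilde x[k]|\big),\qquad|\pi[k]|\le\lambda^\nu\big(|\pi[k-1]|+|\Delta y[k]|\big),$$
with an additional $CR_0$ inside the brackets at $k=1$.

Put $X=\|\Delta\tilde x\|_K+R_0$. For small $c$ we have $r\lambda\le(1+\lambda)/2$. Summing the first inequality and then the second gives
$$\|\epsilon\|_K+\|\pi\|_K\le C\lambda^\nu X.\tag{8}$$
By (3), $|e[k]|\le C(|\epsilon[k]|+|\pi[k]|)$. Therefore $\|e\|_K\le C\lambda^\nu X$ and $\|\Delta\tilde v\|_K\le CX$.

Apply Lemma 1 with $b_1=\alpha\Delta\tilde v$ and $b_2=\iota-\alpha e$:
$$\max\{X,\ (r-1)\|\tilde x\|_K\}\le C\alpha(1+\lambda^\nu J)X+CJR_0.$$
For small $c$, the coefficient of $X$ on the right is at most $1/2$. Both quantities on the left are then at most $CJR_0$, for every $K$. The result follows from (8) and $\log r\ge\alpha\eta/11$. ∎

### Proof of Theorem 2

Estimate (8) is unchanged. In the copy made at time $k$, the estimates end with error at most $\lambda^\mu|\epsilon[k]|$. The remainders end with norm at most $\lambda^\mu(|\pi[k]|+2|\epsilon[k]|)$. By (3) for the copy, $e'=v'-F(x)$ satisfies $\|e'\|_K\le C\lambda^\mu X$.

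The forcing (7) becomes
$$b=\alpha\Delta^2\tilde v-\alpha(1-s^{2\mu+1})e-\alpha s^{2\mu+1}e'+\iota'.$$
For large $\kappa$ we have $r^{2\mu+1}\le2$. The initial contents of the register then give $\|\iota'\|\le C\mu R_0$. Apply Lemma 1 with
$$b_1=\alpha\Delta\tilde v-\alpha(1+s+\dots+s^{2\mu})e,\qquad b_2=\iota'-\alpha s^{2\mu+1}e'.$$
This yields
$$\max\{X,\ (r-1)\|\tilde x\|_K\}\le C\alpha(1+\mu\lambda^\nu+J\lambda^\mu)X+CJ\mu R_0.$$
The bracket is at most $3$, so we conclude as in Theorem 1. Finally, $\mu=O(\log J)$ and $\nu=O(\log\mu)$. ∎

### Proof of Lemma 2

We use scalar decisions and the zero initial state.

First give one agent the constant input $1$. The equilibrium decision of its cluster is $-1/\eta$. By (1), the partial sums of each corresponding kernel converge to $1/\eta$ with error $O(e^{-k/T})$. So the kernels are analytic on $|s|<e^{1/T}$, and $G(1)=\eta^{-2}$.

Next let $u$ and $v$ be the decisions of the clusters of $a$ and $b$. For $0<\sigma\le1$, give $a$ the payoff $\sigma uv+u$ and give $b$ the payoff $-\sigma uv$. The estimate $u_b$ satisfies
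$$(1+\sigma^2G)(1-s)u_b=-s\Gamma_{ba}.$$
By (1), $(1-s)u_b$ is analytic on the same disc. At a zero of $1+\sigma^2G$ we would have $s\Gamma_{ba}=0$ and thus $G=0$, which is impossible. Hence $G$ omits $(-\infty,-1]$.

The map $B\mapsto4B/(1-B)^2$ takes the unit disc conformally onto $\mathbb C\setminus(-\infty,-1]$. This defines $B$, with $B(0)=0$. The value $G(1)=\eta^{-2}$ gives $B(1)\ge1-2\eta$, and Schwarz's lemma gives $B(1)\le e^{-1/T}$. As $\eta\le1/4$, it follows that $T\ge1$ and
$$\frac1{2T}\le1-e^{-1/T}\le2\eta.\tag{9}$$
In particular, $\eta T\ge1/4$.

Suppose that $|G[t]|\le4^{-D}$ for all $t\le D$. Schwarz's lemma gives $|G|\le8$ on $|s|=1/2$, so $|G[t]|\le8\cdot2^t$ for all $t$. On $|s|=1/8$ we then have $|B|\le|G|\le4^{1-D}$. Hadamard's three-circles theorem yields
$$-4\eta\le\log B(1)\le-\frac{(D-1)\log4}{T\log8+1}\le-\frac{D-1}{3T}.$$
This contradicts $D-1>12\eta T$.

So $|G[t]|>4^{-D}$ for some $t\le D$. By (5), $|\Gamma_{ba}[t']|\le r_0^{-D}$ for $t'\le D$. Expanding the product $G$ now gives the bound $\gamma$. ∎

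### Proof of Lemma 3

We use the Remez inequality [17]. If $p$ is a real polynomial of degree at most $N$, and $\mathcal E$ is a subset of positive measure of an interval $\mathcal J$, then
$$\sup_{\mathcal J}|p|\le(4|\mathcal J|/|\mathcal E|)^N\sup_{\mathcal E}|p|.$$

Fix a pair $(P,Q)$. Let $\chi$ be the weight of the follower occurring in $Q$, and fix the other follower's weight in $I$. For $|n|\le D$ define
$$E_n(\chi)=\sum_{t\le D}\big(P[t]-Q[t-n]\big)^2,$$
where coefficients of nonpositive index are zero. This polynomial has degree at most $N=4\ell D$.

At $\chi=0$ we have $Q=0$. Lemma 2, applied to the network without that follower, gives $E_n(0)\ge\gamma^2$. By the Remez inequality on $[0,w_+]$,
$$\sup_IE_n>\vartheta^2,\qquad\vartheta:=\frac\gamma{4D}\Big(\frac{|I|}{4w_+}\Big)^{N/2}.$$

The sets $I_n=\{\chi\in I:E_n\le\vartheta^2\}$ are pairwise disjoint. Indeed, at a point of $I_n\cap I_{n'}$ with $n<n'$, we would have
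$$\big|P[t]-P[t-(n'-n)]\big|\le2\vartheta\qquad\text{for all }t\le D.$$
Iterating gives $|P[t]|\le2D\vartheta<\gamma$ for all $t\le D$, contrary to Lemma 2.

Since $I_n\ne I$, the polynomial $E_n$ attains the value $\vartheta^2$ on each component of $I_n$. By the Remez inequality, the condition $E_n\le64^{-N}\vartheta^2$ holds on at most $1/16$ of each component. By disjointness, the set where it holds for some $|n|\le D$ has measure at most $|I|/16$.

Integrate over the other weight and take the union over the four pairs. At most a quarter of $I^2$ is excluded. Choose $w$ in the remainder.

For $|n|\le D$, the function $f$ now has a coefficient of index at most $2D$ and modulus at least $e^{-C\ell D}$. The same is true for all other $n$ by Lemma 2, because the coefficients of $f$ up to index $D$ are then those of $P$ or of $-Q$. Cauchy's estimate gives a point $s_1$ with $|s_1|=r_0/2$ and $|f(s_1)|\ge e^{-C\ell D}$.

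By (5), $\log|f|\le0$ on $|s|\le r_0$. This function is subharmonic, and the Poisson kernel of that disc at $s_1$ is at least $1/3$. Hence $\operatorname{mean}_{r_0}\log|f|\ge3\log|f(s_1)|\ge-C\ell D$. ∎

### Proof of Lemma 4

Put $z=1+\mathrm i\theta$ and $G_*=G(1/z)$. We first show that the following two conditions cannot hold together:
$$|G_*|\ge1,\qquad2\big|\operatorname{Re}G_*^{-1/2}\big|\le\varepsilon\theta.\tag{10}$$
Suppose that they do. Define $\sigma=|G_*|^{-1/2}\le1$, and define $\zeta$ by $1+\sigma^2(1+\zeta)G_*=0$. Then
$$\sigma|\zeta|=2\big|\operatorname{Re}G_*^{-1/2}\big|\le\varepsilon\theta.$$
After exchanging the clusters if necessary, we also have $\sigma|\Gamma_{12}(1/z)|\le1$. We construct a diverging trajectory.

*Step 1: the game.* Identify $\mathbb C$ with $\mathbb R^2$. Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(\mathbf e_k)_{k\in\mathbb Z}$. The decisions are
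$$x^1=(u,U)\in\mathbb C\times\mathcal H,\qquad x^2=(v,V,Z)\in\mathbb C\times\mathcal H\times\mathcal H.$$
With $\Pi=\sigma\langle u,v\rangle+\frac12\langle U,V+Z\rangle$, set
$$f_1=\tfrac\eta2|x^1|^2+\Pi+\langle u,\varphi(x^2)\rangle,\qquad f_{1'}=-\langle u,\varphi(x^2)\rangle,$$
$$f_2=\tfrac\eta2|x^2|^2-\Pi+\langle V,\psi(u)\rangle,\qquad f_{2'}=-\langle V,\psi(u)\rangle.$$
The maps $\varphi,\psi$ will be $1$-Lipschitz and will vanish at the origin. Each payoff is then convex in its own cluster's decision and has a $3$-Lipschitz gradient in that decision. The side payments cancel within each cluster. The game is therefore $\eta$-strongly monotone, with $x^*=0$ and $F_a(0)=0$.

By the Kirszbraun–Valentine theorem [18], a $1$-Lipschitz map from a subset of a Hilbert space to a Hilbert space has a $1$-Lipschitz extension to the whole space. So it suffices to define $\varphi$ and $\psi$ at the origin and along a trajectory indexed by $k\in\mathbb Z$. A subscript on a decision variable indicates whose estimate it is.

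*Step 2: a growing spiral.* Prescribe
$$\varphi(y_1^2[k])=\sigma\zeta v_1[k],\qquad\varphi(y_{1'}^2[k])=0.\tag{11}$$
The equations for the first coordinates become
$$u_2=-\sigma(1+\zeta)\Gamma_{21}v_1,\qquad v_1=\sigma\Gamma_{12}u_2.$$
By the choice of $\zeta$, they are solved by $u_2[k]=z^k$ and $v_1[k]=\sigma\Gamma_{12}(1/z)z^k$. Thus $|v_1[k]|\le|z|^k$, and $u_{2'}[k]=Yz^k$ for some $Y\in\mathbb C$.

The points of the spiral are separated:
$$|z^k-z^{k-t}|\ge\tfrac\theta4|z|^k,\qquad t\ge1.\tag{12}$$
If $t\theta\le\pi/2$, then $t\arg z\in[\pi\theta/4,\pi/2]$, so $|1-z^{-t}|\ge\sin(t\arg z)\ge\theta/2$. Otherwise $|z|^{2t}\ge1+3\theta/2$, so $1-|z|^{-t}\ge\theta/4$.

*Step 3: the map $\psi$.* Put $\delta=\theta/16$ and
$$\psi(z^k)=\psi_k:=\delta|z|^k\mathbf e_k.$$
If $|Yz^{n'}-1|\le\delta$ for some integer $n'$, set $\psi(Yz^{k+n'})=\psi_k$ for all $k$. Otherwise set $\psi(Yz^k)=0$ for all $k$, and put $n'=\infty$.

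By (12), points carrying $\psi_k$ and $\psi_{k-t}$ are at least $2\delta|z|^k$ apart. A point carrying $\psi_k$ is at least $\delta|z|^k$ from every point carrying zero. Hence $\psi$ is $1$-Lipschitz on these data. Follower $2'$ has the input $-\psi_{k-n'}$ at time $k$, which is zero if $n'=\infty$.

*Step 4: the map $\varphi$.* Write $\boldsymbol\psi=(\psi_k)_k$. The remaining coordinates obey
$$V_1=-(\Gamma_{12}-s^{n'}\Gamma_{12'})\boldsymbol\psi+\tfrac12\Gamma_{12}U_2,\qquad Z_a=\tfrac12\Gamma_{a2}U_2,\qquad U_2=-\tfrac12\Gamma_{21}(V_1+Z_1).$$
They are solved by
$$U_2=\frac{\Gamma_{21}(\Gamma_{12}-s^{n'}\Gamma_{12'})}{2+G}\,\boldsymbol\psi.$$
All convolutions converge absolutely, since $2+G$ has no zero in $|s|<e^{1/T}$. For every $n\in\mathbb Z$ we obtain $Z_1-s^nZ_{1'}=\Psi\boldsymbol\psi$, where
$$\Psi=\frac{(\Gamma_{12}-s^n\Gamma_{1'2})\,\Gamma_{21}\,(\Gamma_{12}-s^{n'}\Gamma_{12'})}{2(2+G)}.$$
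Orthogonality of the $\mathbf e_k$ and Parseval's identity give
$$|Z_1[k]-Z_{1'}[k-n]|^2=\delta^2|z|^{2k}\operatorname{mean}_{1/|z|}|\Psi|^2.$$

Let $\Psi_0=s^{\max(-n,0)+\max(-n',0)}\Psi$. It is analytic, and $|\Psi_0|\le|\Psi|$ in the unit disc. Lemma 3 applies to its three numerator factors, and (5) bounds its denominator by $5$ on $|s|=r_0$. Circle means of $\log|\Psi_0|$ increase with the radius, and $1/|z|\ge r_0$. By Jensen's inequality,
$$\operatorname{mean}_{1/|z|}|\Psi|^2\ge\exp\big(2\operatorname{mean}_{r_0}\log|\Psi_0|\big)\ge e^{-C\ell D}.$$
With a suitable constant in the definition of $\varepsilon$, independent of $\theta$, it follows that
$$|y_1^2[k]-y_{1'}^2[k']|\ge\varepsilon\theta|z|^k\ge|\sigma\zeta v_1[k]|\qquad\text{for all }k,k'.$$
On the leader's points and the origin, (11) is the restriction of a linear map of norm $\sigma|\zeta|\le1$. Hence $\varphi$ is $1$-Lipschitz on its data, and the trajectory is generated by the game of Step 1.

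*Step 5: reduction to Definition 2.* The algorithm has finitely many registers. The shifted responses $k\mapsto(\Gamma_{ab}[k+t])_a$, taken over all $b$ and $t\ge0$, therefore span a finite-dimensional space. So the inputs at times $k\le0$ can be replaced by finitely many inputs with the same effect on all estimates at times $k\ge1$. This produces a reachable initial state.

Given a horizon $K$, restrict each cluster's decision to the span of its vectors in this finite history and its agents' gradients up to time $K$. The restricted game is finite-dimensional and satisfies Assumptions 1 and 2. It has the same trajectory up to time $K$, and its $R_0$ does not depend on $K$. But $|u_2[K]|=|z|^K\to\infty$, contradicting (1). Thus (10) is impossible.

*Step 6: conclusion.* Write $B_*=B(1/z)$ and $\varrho=|B_*|$. If $\varrho\le1/2$, the assertion is immediate.

If $\varrho>1/2$ and $|G_*|<1$, then $1-\operatorname{Re}B_*\ge|1-B_*|^2/2>2\varrho>1$.

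In the remaining case, the second condition in (10) fails. Since $2G_*^{-1/2}=\pm(B_*^{-1/2}-B_*^{1/2})$,
$$\varepsilon\theta<2\big|\operatorname{Re}G_*^{-1/2}\big|\le\frac{1-\varrho}{\sqrt\varrho}\le2(1-\operatorname{Re}B_*).\qquad∎$$

### Proof of Theorem 3

The bound $\eta T\ge1/4$ of Lemma 2 is $T\ge\kappa/12$. It also gives $D\le20\eta T$.

Take $w$ and $B$ as in Lemma 4, and put $\tau=1-e^{-1/T}$. The function $\mathcal U(z)=1-\operatorname{Re}B(1/z)$ is positive, bounded and harmonic on $\operatorname{Re}z>1-\tau$. Harnack's inequality in this half-plane gives
$$\mathcal U(1+\tau)\le2\,\mathcal U(1)\le4\eta.$$
The Poisson formula in $\operatorname{Re}z>1$ and Lemma 4 give
$$\mathcal U(1+\tau)\ge\frac1\pi\int_0^1\frac{\tau}{\tau^2+\theta^2}\cdot\frac{\varepsilon\theta}2\,d\theta\ge\frac{\varepsilon\tau}{2\pi}\log\frac1\tau.$$
Combining these with (9) and $\varepsilon\ge e^{-C\ell\eta T}$, we obtain
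$$16\pi\,\eta T\,e^{C\ell\eta T}\ge\log\frac1{2\eta}=\log\frac\kappa6.$$
Since $\eta T\le e^{\ell\eta T}$, taking logarithms gives $\ell\eta T\ge c\log\log\kappa$ for large $\kappa$. Finally, $\eta=3/\kappa$. ∎

### Proof of Corollary 1

The lower bounds follow from Theorem 3.

When $h=0$, each round or local step of Algorithm 1 enlarges the largest stored vector by at most a constant factor, apart from the new gradients. Its gain is therefore bounded independently of $\kappa$, and Theorem 1 gives the upper bounds for unrestricted $\ell$.

For $\ell=1$, run $2\nu$ independent copies of Algorithm 1, staggered by one round, and shift them cyclically through the registers after each round. Every round then executes the same operations, with exactly one gradient evaluation. The gain remains bounded, and the time constant is $2\nu\cdot O(\kappa)=O(\kappa\log\log\kappa)$. ∎

## REFERENCES

[1] Y. Chen and P. Yi, "Generalized multi-cluster game under partial-decision information with applications to management of Energy Internet," arXiv:2205.12027.

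[2] M. Ye, G. Hu, and F. L. Lewis, "Nash equilibrium seeking for N-coalition noncooperative games," *Automatica*, 2018.

[3] M. Meng and X. Li, "On the linear convergence of distributed Nash equilibrium seeking for multi-cluster games under partial-decision information," arXiv:2005.06923.

[4] J. Zimmermann, T. Tatarenko, V. Willert, and J. Adamy, "Gradient-tracking over directed graphs for solving leaderless multi-cluster games," arXiv:2102.09406.

[5] Y. Pang and G. Hu, "Distributed Nash equilibrium seeking in N-cluster games with fully uncoordinated constant step-sizes," arXiv:2012.11347.

[6] T. Tatarenko and A. Nedić, "Fast distributed Nash equilibrium seeking in monotone games," arXiv:2507.11703.

[7] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, and A. Gasnikov, "Optimal algorithms for decentralized stochastic variational inequalities," arXiv:2202.02771.

[8] Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," *SIAM J. Optim.*, 2020.

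[9] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information," arXiv:2104.11096.

[10] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[11] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[12] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, 1980.

[13] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, 2023.

[14] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

[15] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709.

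[16] A. Ibrahim, W. Azizian, G. Gidel, and I. Mitliagkas, "Linear lower bounds and conditioning of differentiable games," arXiv:1906.07300.

[17] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[18] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *Amer. J. Math.*, 1945.
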